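# A One-Quarter Threshold for Truth-Tellers in Pareto-Improvement-Driven Opinion Dynamics with Fair Activation on Well-Mixed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pareto-improvement-driven opinion dynamics of Luo, Zhang, Liu, Zhu and Mei, everyone knows the truth, yet the group can settle far from it. We ask how many initial truth-tellers prevent this. We assume that new opinions are uniform among the Pareto improvements, and that activation is fair, meaning that activation probabilities stay within constant factors of uniform. Suppose that the network is sufficiently well mixed, that the population is large compared with the logarithm of the opinion range, and that no narrow band of distances from the truth initially holds nearly half of the population. We prove that any fraction of truth-tellers above $1/4$ then brings every individual, with high probability, within an arbitrarily small relative error of the truth. The constant is sharp over fair rules: below $1/4$, some fair rule on the complete network makes the population stall, however distant the truth is. Below $(2-\sqrt2)/4\approx0.146$, there are such initial states from which every rule fails. For uniform activation, the critical mass therefore lies between $14.6\%$ and $25\%$.

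## I. Introduction

### A. Background and motivation

Pluralistic ignorance occurs when people publicly support a position that they privately reject [2], [3]. Luo et al. [1] explained it with the Pareto-improvement-driven (PID) opinion dynamics. An individual changes their expressed opinion only if doing so increases neither their social pressure nor their distance from the truth.

A central question about this model is how many people must speak the truth before the others follow. The seeding theorem [1, Theorem 6] gives the worst-case answer. Consensus on truth is guaranteed from all initial opinions exactly when the seeds meet every strictly cohesive set. On the complete network, this requires half of the population.

That worst case is a majority that already agrees on a single false opinion. When opinions differ, another mechanism is available. A Pareto improvement can carry an individual past the median, which lets others overtake them in turn. This leapfrogging may die out, or it may sustain itself over an arbitrarily long distance. We show that the number of truth-tellers controls which of the two happens.

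### B. Literature review

Critical masses go back to Granovetter's threshold model [4]; see [5] for a recent finite-population analysis. Galam and Jacobs [6] found the value $3-2\sqrt2$ for majority rule in groups of three, and Cheon [7] extended this to several unordered opinions. Xie et al. [8] found a value near $10\%$ in the naming game. Centola et al. [9] observed a tipping point near $25\%$ in experiments. In the model accompanying those experiments, the threshold depends on the length of the agents' memory, and it approaches one half for long memories [10].

In the models of [6]–[10], a minority can win because individuals respond to small samples of the population. Our result holds even when everyone observes everyone. It also contrasts with the weighted-median dynamics [11], [12], which uses the same social cost as the PID model. There, on the complete network, no update passes the median.

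The analysis in [1] characterizes equilibria and gives conditions under which truth is certain or possible. Its likelihood on large networks is studied there by simulation. We know of no earlier critical-mass theorem for the model.

Forward-jumping particles with mean-field interaction, and their travelling waves, are studied in [13]. Our sharpness proof uses the sum of squared deviations as a Lyapunov function for a process that moves extreme points. That idea appears in work on the Keynesian beauty contest and Jante's law processes [14], [15]. Our network estimates are variants of the expander mixing lemma [16].

### C. Statement of contributions

Throughout, new opinions are drawn uniformly from the Pareto-improvement set.

First, we prove that any fraction of truth-tellers above $1/4$ suffices to bring everyone within a small relative error of the truth (Theorem 1). This holds with high probability on large well-mixed networks, from every dispersed initial state and under every fair activation rule. The network may be directed, the truth-tellers may be placed arbitrarily, and the other opinions may lie on both sides of the truth. The result covers the randomly weighted Erdős–Rényi networks of [1] when the mean degree grows faster than $\ln n$.

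Second, we prove that $1/4$ cannot be lowered (Theorem 2). The counterexample uses the complete network and a fair rule under which those farthest from the truth revise most often.

Third, we treat fractions below $(2-\sqrt2)/4$, with the truth at one end of the scale. On well-mixed networks, no activation rule is then likely to bring a distant population near the truth (Theorem 3).

The main tool is a square-root inequality for the opinion levels crossed by a Pareto improvement. It shows that opinions can contract around a false position only by sending a fixed share of the population past that position at each change of scale.

The results have two limits. They concern relative error, not exact consensus. For uniform activation, they bound the critical mass but do not determine it.

### D. Organization

Section II defines the model and the critical mass. Section III contains the theorems and their proofs, and Section IV concludes. Supporting proofs are in the appendices.

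## II. Notations and Model Setup

Let $\mathcal V=\{1,\dots,n\}$, let $W=(w_{ij})$ be a row-stochastic influence matrix, and write $w(i,S)=\sum_{j\in S}w_{ij}$. We measure mixing by the spectral norm
$$\lambda(W)=\big\|W-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_2 .$$
The *complete network* has $w_{ij}=1/n$ for all $i,j$, and hence $\lambda=0$.

Opinions lie in a finite integer interval $\mathbb O$. After a translation, the truth is $0\in\mathbb O$. In state $x\in\mathbb O^n$, the social cost of opinion $z$ to node $i$ and the Pareto-improvement set of node $i$ are
$$C_i(z)=\sum_jw_{ij}|z-x_j|,\qquad P_i(x)=\{z\in\mathbb O: C_i(z)\le C_i(x_i),\ |z|\le|x_i|\}.$$

**Definition 1 (PID dynamics with an activation rule).** At each step, one node $i$ is activated according to a distribution that may depend on the history. Its opinion is replaced by a uniformly random element of $P_i(x)$. For $\kappa\in(0,1]$, the rule is *$\kappa$-fair* if every node's conditional activation probability always lies in $[\kappa/n,\,1/(\kappa n)]$.

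The uniform activation of [1] is the case $\kappa=1$. We read the random choice from $P_i(x)$ in [1] as uniform, and our constants rely on this choice.

A *truth-teller* is a node with opinion $0$. Each $|x_i(t)|$ is non-increasing, so truth-tellers never move. Put
$$D=\max_i|x_i(0)|,\qquad D_\infty=\lim_{t\to\infty}\max_i|x_i(t)|,$$
and assume $D\ge1$. For an integer $s$, let $\mathcal V_{>s}=\{j:x_j>s\}$ and
$$u_s=\frac{|\mathcal V_{>s}|}n,\qquad \bar u_s=\frac{|\{j:x_j<-s\}|}n,\qquad A_s=\frac{|\{j:|x_j|\ge s\}|}n .$$
Each $A_s$ is non-increasing in time.

**Definition 2 (Dispersed state).** A state is *$(\varepsilon,R)$-dispersed* if $A_s-A_{s+R}\le\frac12-\varepsilon$ for every integer $s\ge1$.

The value $1/2$ here cannot be raised. On the complete network, a strict majority sharing one opinion never moves.

**Definition 3 (Critical mass).** A fraction $\rho$ is *sufficient for $\kappa$* if, for every $\varepsilon\in(0,\frac12)$, there are $\eta>0$ and $R\in\mathbb N$ such that, for every fixed $D$,
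$$\lim_{n\to\infty}\ \sup\ \mathbb P(D_\infty\ge\varepsilon D)=0 .$$
The supremum ranges over opinion sets, $\kappa$-fair rules, networks with $\lambda(W)\le\eta$, and $(\varepsilon,R)$-dispersed initial states with maximal distance $D$ and at least $\rho n$ truth-tellers. The *critical mass* $\rho_c(\kappa)$ is the infimum of the sufficient fractions.

## III. Theoretical Analysis of the Critical Mass

### A. Basic properties: level crossings and mixing

An update from $x_i$ to $z<x_i$ *crosses* the levels $s$ with $z\le s<x_i$.

**Fact 1 (Pareto intervals).** Let $x_i>0$ and $v_s=w(i,\mathcal V_{>s})$. Then $P_i(x)=\{a,\dots,x_i\}$ for some $a$. With $N=x_i-a$, an update of node $i$ crosses level $s\in[a,x_i)$ with probability
$$p_s=\frac{s-a+1}{N+1}.$$
Moreover,
$$\sum_{s=a}^{x_i-1}\big(v_s-\tfrac12\big)\le0,\qquad\text{and, if }a\ge1,\qquad\sum_{s=a-1}^{x_i-1}\big(v_s-\tfrac12\big)>0.\tag{1}$$

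The interval property follows from convexity, as in [1, Lemma 2]. For (1), use $C_i(s+1)-C_i(s)=1-2v_s$, and note that when $a\ge1$ only the social cost can exclude $a-1$.

The next inequality is the source of the constant $1/4$.

**Lemma 1 (Square-root inequality).** Let $0<q\le1$ and $0\le g_1\le\dots\le g_N$, with $\sum_kg_k\le q(N+1)$. For every $N'\le N$,
$$\sum_{k=1}^{N'}\frac k{N+1}\Big(2\sqrt{q/3}-\sqrt{g_k}\Big)\ge-1 .$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\sum_{k=1}^N\frac{k\sqrt{g_k}}{N+1}\le\sqrt{\frac{qN(2N+1)}6}\le\sqrt{q/3}\,\Big(N+\frac14\Big).$$
So the sum with $N'=N$ is at least $-\frac14\sqrt{q/3}\ge-1$. The summands change sign at most once, from positive to negative. Every partial sum is therefore at least the smaller of $0$ and the full sum. ∎

Call node $i$ *$\gamma$-accurate* in a state if $|w(i,\mathcal V_{>s})-u_s|\le\gamma$ for all integers $s$. Taking complements shows that this notion is invariant under $x\mapsto-x$. The following lemma is proved in Appendix A.

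**Lemma 2 (Mixing estimates).** Write $\lambda=\lambda(W)$.

1. If $0<\gamma\le1$ and $n\ge4/\gamma$, then in every state at most $16\lambda^2n/\gamma^3$ nodes are not $\gamma$-accurate.
2. For any labelling of the nodes, the sets $S_i=\{i,\dots,n\}$ satisfy
$$\sum_i\big|w(i,S_i)-|S_i|/n\big|\le4\sqrt\lambda\,n+1 .$$

### B. More than one quarter suffices

**Theorem 1 (Tipping above one quarter).** Let $\rho>1/4$, $\varepsilon\in(0,\frac12)$ and $\kappa\in(0,1]$. There are $\eta,c>0$ and $R,n_0\in\mathbb N$, depending only on $(\rho,\varepsilon,\kappa)$, with the following property. Suppose that $n\ge n_0$, that $\lambda(W)\le\eta$, and that $x(0)$ is $(\varepsilon,R)$-dispersed with at least $\rho n$ truth-tellers. Then, under every $\kappa$-fair rule,
$$\mathbb P(D_\infty\ge\varepsilon D)\le De^{-cn}.$$

The width $R$ does not depend on $D$. A bounded amount of initial disagreement thus carries a large enough population over an arbitrarily long distance.

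We prepare the proof with some one-step estimates. Decreasing $\rho$ or $\varepsilon$ strengthens the theorem, so assume $\rho<1/2$ and $\varepsilon\le1/5$. Set
$$b=1-\rho,\qquad\gamma=\min\Big\{\frac\varepsilon5,\frac1{100},\frac{\rho-1/4}2\Big\},\qquad q=b-\frac12+\gamma,\qquad\beta=2\sqrt{q/3}.$$
From now on, "accurate" means $\gamma$-accurate. Since $\rho>1/4$, we have $q<b/3$, and hence
$$\delta:=\tfrac23\sqrt b-\beta>0 .$$
Define $h(u)=\int_0^u(\sqrt{b-v}-\beta)\,dv$ on $[0,b]$. This function is concave, with $h(0)=0$ and $h(b)=\delta b$. Therefore
$$\delta u\le h(u)\le u,\qquad|h'|\le1.\tag{2}$$

Fix integers $m\in[\varepsilon D,D]$, $r\in[2,m]$ and $B\ge2$. An *exit* is an update that takes $|x_i|$ from at least $m$ to less than $m$. Each exit lowers $A_m$ by $1/n$. Define
$$\Psi_r=\frac1r\sum_{s=m}^{m+r-1}\big(h(u_s)+h(\bar u_s)\big),\qquad\Gamma_r=\frac1n\sum_j\min\{(|x_j|-m+1)^+,10r\},$$
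$$\Phi_r=\frac1n\sum_{j:\,m\le|x_j|<m+r}\min\Big\{1,\log_B\frac r{|x_j|-m+1}\Big\}.$$
The function $\Gamma_r$ never increases, and one update changes $\Psi_r$ by at most $2/n$. If $B$ divides $r$, then
$$A_m-A_{m+r/B}\le\Phi_r\le A_m-A_{m+r}.\tag{3}$$
Given the state and the activation of node $i$, let $\pi_i$ be the probability of an exit and $\mathbb E_i\Delta f$ the expected change of $f$. The next lemma is proved in Appendix B.

**Lemma 3 (One-step estimates).** Consider a state with at least $\rho n$ truth-tellers and $\max_j|x_j|\le D$.

1. Every node $i$ satisfies $n\,\mathbb E_i\Delta\Phi_r\le2/\ln B$.
2. If $A_{m+r}\le0.29$, then every accurate node with $|x_i|\ge m+10r$ has $\pi_i\ge\varepsilon/3$.
3. Suppose that $A_{m+r}\le0.29$ and $A_{s+1}\le\frac12-\gamma$ for some $s\ge m$. For any integer $\ell\in[1,r]$, every accurate node with $|x_i|\ge s+\ell$ satisfies $n\,\mathbb E_i\Delta\Gamma_r\le-\varepsilon\ell/3$.
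4. Every accurate node satisfies $n\,\mathbb E_i\Delta\Psi_r\ge-\frac6\varepsilon\pi_i-\frac1r-n^{-1/2}$.

*Proof of Theorem 1.* We first outline the argument. If the process stops far from the truth, nearly half of the population must gather near some distance $m$. To do so, it must contract through many scales. Each contraction lowers some $\Psi_r$ by a fixed amount, which by Lemma 3(4) requires a fixed share of the nodes to exit. There are not enough nodes for this.

Choose constants in the following order:
$$\xi=\frac{\delta\gamma}{20},\qquad J=2\Big\lceil\frac3{\varepsilon\xi}\Big\rceil,\qquad T=\Big\lceil\frac{66}{\kappa\varepsilon\xi}\Big\rceil,\qquad B=\Big\lceil\max\Big\{\frac{10}\xi,e^{8TJ/\gamma}\Big\}\Big\rceil,\qquad\ell=\Big\lceil\frac T\xi\Big\rceil,$$
$$r_k=\ell B^{J-k}\ \ (0\le k\le J),\qquad T^*=TB^J,\qquad R=\Big\lceil\frac{r_0}\varepsilon\Big\rceil,\qquad\zeta=\min\Big\{\frac\gamma{4J},\frac{\varepsilon\xi}6\Big\}.$$
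Take $\eta\le\gamma$ so small that $\omega:=16\eta^2/(\kappa\gamma^3)\le\xi/(4T^*)$. Take $n$ so large that $1/n\le\zeta$ and $n^{-1/2}\le\xi/(2T^*)$. By Lemma 2(1) and fairness, the activated node is inaccurate with probability at most $\omega$. Note that $\omega\le\kappa\xi/2$ and $\xi\le\gamma$.

*Step 1 (failure forces concentration).* Let $\tau$ be the first time at which
$$A_s-A_{s+\ell}\ge\tfrac12-2\gamma\quad\text{for some integer }s\ge\varepsilon D.\tag{4}$$
Almost surely, the process reaches a state in which no node can move closer to $0$. Indeed, in any other state, the integer $\sum_i|x_i|$ drops at the next step with probability at least $\kappa/(n(2D+1))$.

Suppose $D_\infty\ge\varepsilon D$. In the state just described, let $s=\max_i|x_i|\ge\varepsilon D$. By symmetry, assume that $S=\{i:x_i=s\}$ is non-empty. By (1), $w(i,S)>1/2$ for every $i\in S$. Thus
$$|S|/2<\mathbf 1_S^\top W\mathbf 1_S\le|S|^2/n+\eta|S|,$$
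and (4) holds. It therefore suffices to bound $\mathbb P(\tau<\infty)$.

For an integer $m\in[\varepsilon D,D]$, let $\mathcal E_m$ be the event that $\tau<\infty$ and (4) holds at time $\tau$ with $s=m$. We will show that $\mathbb P(\mathcal E_m)\le e^{-cn}$.

*Step 2 (scales and stopping times).* On $\mathcal E_m$, we have $A_m(t)\ge\frac12-2\gamma$ for all $t\le\tau$. Dispersion then gives $A_{m+R}(0)>0$, so $D>R$ and $m\ge r_0$. We may thus assume $m\ge r_0$, so that Lemma 3 applies to every $r_k$.

Put
$$M_k=A_m-A_{m+r_k},\qquad\vartheta_k=\tfrac12-4\gamma+k\gamma/J,\qquad\tau_k=\inf\{t:M_k(t)\ge\vartheta_k\}.$$
Dispersion gives $M_k(0)<\vartheta_k$. On $\mathcal E_m$, we have $0<\tau_0\le\dots\le\tau_J\le\tau$ and $\vartheta_k\le M_k(\tau_k)<\vartheta_k+1/n$. Since $\frac12-2\gamma\le A_m(\tau_k)\le\frac34$, it follows that
$$A_{m+r_k}(\tau_k)\ge\gamma/2,\qquad A_{m+r_k}(t)\le0.29\quad\text{for }t\ge\tau_k.\tag{5}$$

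Let $\mathcal H_m$ be the following event. For every $k$ with $\tau_k<\infty$, every $f\in\{A_m,\Phi_{r_k},\Gamma_{r_k},\Psi_{r_k}\}$ and every $t\in[\tau_k,\tau_k+T^*n]$, the change $f(t)-f(\tau_k)$ is within $\zeta$ of the sum of its conditional expected increments.

Each martingale involved has increments bounded by $20r_0/n$. The maximal Azuma–Hoeffding inequality [17] gives
$$\mathbb P(\mathcal H_m^c)\le8(J+1)\exp\Big(-\frac{\zeta^2n}{800\,r_0^2T^*}\Big)\le e^{-cn}$$
for a suitable $c>0$ and all large $n$. We now assume that both $\mathcal E_m$ and $\mathcal H_m$ occur and derive a contradiction.

*Step 3 (each change of scale takes time).* Let $k<J$ and $t\in[\tau_k,\tau_k+Tn]$. By (3) and Lemma 3(1),
$$M_{k+1}(t)\le\Phi_{r_k}(t)\le\vartheta_k+\frac1n+\frac{2T}{\ln B}+\zeta<\vartheta_{k+1}.$$
Hence $\tau_{k+1}>\tau_k+Tn$.

*Step 4 (distant nodes catch up).* For each $k<J$, there is a time $\sigma_k\in[\tau_k,\tau_k+Tn]$ with
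$$A_{m+10r_k}(\sigma_k)\le\xi.\tag{6}$$
Otherwise, by (5) and Lemma 3(2), each of these $Tn$ steps has exit probability at least $(\kappa\xi-\omega)\varepsilon/3\ge\kappa\xi\varepsilon/6$. Then $A_m$ falls by at least $T\kappa\xi\varepsilon/6-\zeta>1$, which is impossible.

*Step 5 (the contraction cannot take too long).* We claim that
$$\tau_J-\tau_k<Tnr_k/\ell.\tag{7}$$
At a time $t\in[\tau_k,\tau_J)$, let $s$ be the least integer with $s\ge m$ and $A_{s+1}\le\frac12-\gamma$.

- If $s>m$, then $A_s>\frac12-\gamma$. Since $t<\tau$, condition (4) fails, and so $A_{s+\ell}>\gamma$.
- If $s=m$, then $A_{s+\ell}=A_m-M_J>\gamma$, because $t<\tau_J$.

In either case, Lemma 3(3) shows that $\Gamma_{r_k}$ has expected increment at most $-\kappa\gamma\varepsilon\ell/(6n)$. If (7) failed, $\Gamma_{r_k}$ would fall by at least $11r_k-\zeta>10r_k$ in $Tnr_k/\ell\le T^*n$ steps. This is impossible, since $0\le\Gamma_{r_k}\le10r_k$.

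*Step 6 (each contraction costs exits).* Let $k\le J-2$ and $\sigma=\sigma_{k+1}$. By Step 3, $\sigma<\tau_{k+2}$. Since $u_s+\bar u_s=A_{s+1}$ for $s\ge0$, relations (2), (5) and (6) give
$$\Psi_{r_k}(\tau_k)\ge\frac{\delta\gamma}2=10\xi,\qquad\Psi_{r_k}(\sigma)\le\xi+\frac{10}B\le2\xi .$$

Write $\alpha=A_m(\tau_k)-A_m(\sigma)$. Sum Lemma 3(4) over the steps from $\tau_k$ to $\sigma$, using the bound $-2$ for inaccurate nodes. By (7),
$$-8\xi\ge\Psi_{r_k}(\sigma)-\Psi_{r_k}(\tau_k)\ge-\frac6\varepsilon(\alpha+\zeta)-\frac T\ell-T^*\big(n^{-1/2}+2\omega\big)-\zeta\ge-\frac{6\alpha}\varepsilon-4\xi .$$
Thus $A_m(\tau_k)-A_m(\tau_{k+2})\ge\alpha\ge2\varepsilon\xi/3$. Summing over $k=0,2,\dots,J-2$ shows that $A_m$ falls by at least $J\varepsilon\xi/3\ge2$, a contradiction.

Hence $\mathcal E_m\subseteq\mathcal H_m^c$. A union bound over the at most $D$ values of $m$ completes the proof. ∎

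**Remark 1.** The constant can be understood informally as follows. Each time a level $s$ is crossed, record $\sqrt{b-u_s}$. By Lemma 1, long updates that stop short of the truth produce records with mean at most about $2\sqrt{(b-1/2)/3}$. A level crossed by all the remaining nodes has mean record $\frac23\sqrt b$. The first number is smaller exactly when $b<3/4$. In that case, the population cannot finish crossing some levels without starting to cross others ahead.

The next corollary treats the random networks and initial opinions used in [1]. Its proof is in Appendix C.

**Corollary 1 (Erdős–Rényi networks).** Include each directed edge independently with probability $p$, give it an independent uniform weight in $(0,1]$, and normalize the rows. Draw initial opinions independently and uniformly from $\mathbb O$, where $|\mathbb O|=K$. Then set the opinions of any $\lceil\rho n\rceil$ nodes to the truth, where $\rho>1/4$ is fixed. If $np/\ln n\to\infty$, $K\to\infty$ and $\ln K=o(n)$, then under uniform activation $D_\infty/K\to0$ in probability, wherever the truth lies in $\mathbb O$.

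### C. The constant one quarter is sharp

Call an initial condition an *$(L,R,\rho)$-configuration*, for positive integers $L$ and $R$, if:

- $\mathbb O=\{0,\dots,L+R\}$;
- at most $\rho n$ nodes are truth-tellers;
- all other nodes have opinions in $[L,L+R]$.

Let $\mathcal F$ be the set of these other nodes. Opinions now only decrease, and we write $x_i(\infty)$ for their limits.

The *$\kappa$-extreme rule* is defined as follows. With probability $1-\kappa$, activate a uniform member of the set $\mathcal T$ of the $\lceil\kappa n\rceil$ nodes with the highest current opinions, breaking ties by index. With probability $\kappa$, activate a uniform member of $\mathcal V$. This rule is $\kappa$-fair.

**Theorem 2 (Stalling below one quarter).** Let $0\le\rho<1/4$, $\delta=\frac{1-4\rho}{2(1-\rho)}$, $0<\kappa\le\delta^3/8000$ and $n\ge2/\kappa$. On the complete network with the $\kappa$-extreme rule, every $(L,R,\rho)$-configuration satisfies
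$$\mathbb E\Big[\frac1n\sum_i\big(x_i(0)-x_i(\infty)\big)\Big]\le\frac{60R^2}{\delta^2},$$
regardless of $L$.

*Proof.* We use the sum of squared deviations, with a periodic correction that accounts for integer opinions. Let $n'=|\mathcal F|\ge3n/4$, let $\mu$ be the current mean opinion in $\mathcal F$, and let $Q=\sum_{j\in\mathcal F}(x_j-\mu)^2$. Put
$$N_i=|P_i(x)|-1,\qquad e_i=\frac1{n'}\sum_{j\in\mathcal F}(x_j-x_i)^+ .$$

*Step 1 (change of $Q$).* Activate a node $i$ with $N=N_i\ge1$, and let $d=x_i-\mu$. The node moves down by an amount $Y$ that is uniform on $\{0,\dots,N\}$. By the first inequality in (1),
$$d+e_i=\sum_{s=0}^{x_i-1}\Big(1-\frac{nu_s}{n'}\Big)\ge N\Big(1-\frac n{2n'}\Big)\ge\frac{(1+\delta)N}3 .$$
Thus $y:=3d-N$ satisfies $y\ge\delta N-3e_i$. Since the mean minimizes the sum of squared deviations,
$$\mathbb E_i\Delta Q\le\mathbb E(Y^2-2dY)=\frac N3\Big(\frac12-y\Big).$$

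*Step 2 (periodic correction).* Let $g$ be the continuous $1$-periodic function that equals the identity on $[\delta/2,1+\delta/4]$ and is affine on $[1+\delta/4,1+\delta/2]$. It satisfies $0<g<2$, and $g(v)\le v$ for all $v\ge\delta/2$. It is $(4/\delta)$-Lipschitz, and its mean is $\bar g=\frac12+\frac{3\delta}8$.

Let $G(v)=\int_0^v(g-\bar g)$, so that $|G|\le2$, and define
$$Z=Q+\frac{2n'}9G(-3\mu).$$
The number $y+3\mu=3x_i-N$ is an integer, so $g(-3\mu)=g(y)$. The update raises $-3\mu$ by $3Y/n'$. Taylor's inequality therefore gives
$$\mathbb E_i\Delta Z\le-\frac N3\Big(\frac{3\delta}8+y-g(y)\Big)+\frac{4N^2}{\delta n'} .$$

There are two cases.

- If $6e_i\le\delta N$, then $y\ge\delta N/2$, and $y-g(y)\ge(\delta N/2-2)^+\ge\delta^2N/16-\delta/4$.
- If $6e_i>\delta N$, then $2<12e_i/\delta$, and $y-g(y)\ge\delta N-15e_i/\delta$.

In both cases,
$$\mathbb E_i\Delta Z\le-\frac{\delta^2}{48}N_i^2+\frac5\delta N_ie_i+\frac6{\delta n}N_i^2.\tag{8}$$
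This also holds trivially when $N_i=0$.

*Step 3 (averaging over the activated node).* All nodes share one convex social cost. If $N_i\ge1$, this cost is non-decreasing on $[x_i,\infty)$, so $x_j\ge x_i$ implies $N_j\ge N_i+x_j-x_i$. Consequently, $\mathcal T$ carries the largest values of $N_j$, and
$$e_i\le\frac1{n'}\sum_{j:\,x_j>x_i}N_j\qquad\text{whenever }N_i\ge1 .$$

Let $\nu^2$ be the mean of $N_j^2$ over $\mathcal T$. The means of $N_j$ over $\mathcal T$ and over $\mathcal V$ are both at most $\nu$. For nodes with $N_i\ge1$, we obtain $e_i\le2\nu$ in general and $e_i\le2\kappa\nu$ for $i\in\mathcal T$. For the randomly activated node $I$, it follows that
$$\mathbb EN_I^2\ge\nu^2/2,\qquad\mathbb E[N_Ie_I]\le4\kappa\nu^2\le8\kappa\,\mathbb EN_I^2 .$$
Substituting into (8) and using the bounds on $\kappa$ and $n$ gives, conditionally on the current state,
$$\mathbb E\Delta Z\le-\frac{\delta^2}{100}\mathbb EN_I^2\le-\frac{\delta^2}{50}\mathbb EY .$$

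Finally, $Z(0)\le n'(R^2/4+4/9)$, and $Z\ge-4n'/9$ at all times. The expected total displacement is therefore at most $50\delta^{-2}n(R^2/4+8/9)\le60nR^2/\delta^2$. ∎

### D. Persistence of pluralistic ignorance under every activation rule

The next bound needs no fairness assumption, and it applies in particular to uniform activation.

**Theorem 3 (Stalling with few truth-tellers).** Let $0\le\rho<(2-\sqrt2)/4$ and $\delta=(\frac12-\rho)^2-\frac18>0$. For every network, every activation rule and every $(L,R,\rho)$-configuration,
$$\mathbb E\Big[\frac1n\sum_{i\in\mathcal F}\big(L-x_i(\infty)\big)^+\Big]\le\frac1\delta\Big[\frac R8+\Big(8\sqrt{\lambda(W)}+\frac2n\Big)(L+R)\Big].$$

*Proof.* Let $\psi(u)=(u-\frac12)+(u-\frac12)^+$, an increasing $2$-Lipschitz function. Whenever a node $i$ crosses a level $s$, record the charge $\psi(v_s)$, where $v_s=w(i,\mathcal V_{>s})$ just before the update. We sum the charges in two ways.

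*Step 1 (summing by update).* Use the notation of Fact 1. The sequence $v_s$ is non-increasing. Suppose that it exceeds $1/2$ on exactly the first $j$ levels of $[a,x_i)$.

On those levels, $p_s$ is increasing with mean $\frac{j+1}{2(N+1)}$. On the remaining levels, $p_s\ge\frac{j+1}{N+1}$ and $v_s\le\frac12$. Applying Chebyshev's sum inequality to the first $j$ levels, and then (1), gives
$$\sum_{s=a}^{x_i-1}p_s\psi(v_s)\le\frac{j+1}{N+1}\sum_{s=a}^{x_i-1}\Big(v_s-\frac12\Big)\le0 .$$
There are at most $n(L+R)$ crossings in total. Hence the expected total charge is at most $0$.

*Step 2 (summing by level).* Fix $s\in\{0,\dots,L+R-1\}$. The set $\mathcal V_{>s}$ loses one node at each crossing. Label the nodes so that those initially outside it come first, followed by those that leave it, in order. By Lemma 2(2) and the monotonicity of $\psi$, the total charge at level $s$ is at least
$$n\int_{u_s(\infty)}^{u_s(0)}\psi(u)\,du-\big(8\sqrt{\lambda(W)}\,n+2\big).$$

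For the $R$ levels with $s\ge L$, the integral is at least $-1/8$. For $s<L$, we have $u_s(0)=b:=|\mathcal F|/n\ge1-\rho$, and
$$\int_0^b\psi=\big(b-\tfrac12\big)^2-\tfrac18\ge\delta .$$
Since $\psi$ is increasing, the integral at such a level is at least $\delta\,(b-u_s(\infty))$. The theorem now follows from Step 1 and the identity
$$\sum_{s=0}^{L-1}\big(b-u_s(\infty)\big)=\frac1n\sum_{i\in\mathcal F}\big(L-x_i(\infty)\big)^+ .\qquad∎$$

**Remark 2.** Without initial truth-tellers, consensus on truth fails with positive probability [1, Theorem 4]. For $(L,R,0)$-configurations with $L\ge R$, Theorem 3 and Markov's inequality bound its probability by $O\big(R/L+\sqrt{\lambda(W)}+1/n\big)$. On large well-mixed networks, a distant truth is therefore rarely reached.

**Corollary 2 (The critical mass).** For every $\kappa\in(0,1]$,
$$\max\Big\{\frac{2-\sqrt2}4,\ \frac14-10\kappa^{1/3}\Big\}\le\rho_c(\kappa)\le\frac14 .$$
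In particular, $\sup_\kappa\rho_c(\kappa)=1/4$.

*Proof.* The upper bound is Theorem 1. For the lower bound, take $0\le\rho<\rho'$, both smaller than the displayed maximum. Set $\varepsilon=1/10$ and let $R$ be arbitrary.

On the complete network, place $\lceil\rho n\rceil$ nodes at $0$. Split the others as evenly as possible among $L$, $L+R$ and $L+2R$, where $L\ge2R$. For large $n$, this is an $(\varepsilon,R)$-dispersed $(L,2R,\rho')$-configuration.

If $\rho'<(2-\sqrt2)/4$, then Theorem 3 applies. Otherwise $\rho'<\frac14-10\kappa^{1/3}$, so $\frac{1-4\rho'}{2(1-\rho')}\ge20\kappa^{1/3}$ and Theorem 2 applies.

On the event $D_\infty<D/10$, the random quantity in either theorem is at least $L/2$. By Markov's inequality, this event has probability $O(R^2/L+1/n)$. For a large fixed $L$, that is below $1/2$ for all large $n$. Hence $\rho$ is not sufficient. ∎

## IV. Conclusions

In the PID dynamics with uniform Pareto improvements, a truthful minority can overturn a dispersed false majority even when everyone observes the whole population. On large well-mixed networks, any fraction above one quarter brings everyone within a small relative error of the truth, under every fair activation rule. No fraction below one quarter gives that guarantee.

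The value is close to the tipping point observed in [9] and involves no fitted parameter. Those experiments used a different interaction protocol, however, and we do not claim to explain them. Our constants $R$ and $n_0$ are very large, so Theorem 1 makes no prediction for small groups or short opinion scales.

Three questions remain open: the exact value of $\rho_c(1)$ within $[(2-\sqrt2)/4,\,1/4]$, the fraction needed for exact consensus on truth, and the critical mass on poorly mixed networks.

## Appendix A: Proof of Lemma 2

Write $\Lambda(i,S)=w(i,S)-|S|/n$. For every set $S$,
$$\sum_i\Lambda(i,S)^2\le\lambda^2|S|\le\lambda^2n.\tag{9}$$

*1)* Order the nodes by decreasing opinion, so that each $\mathcal V_{>s}$ is an initial segment. Let $k=\lfloor\gamma n/2\rfloor\ge\gamma n/4$. At most $4/\gamma$ non-empty initial segments have size divisible by $k$. By (9), for each such segment $S$, at most $4\lambda^2n/\gamma^2$ nodes have $|\Lambda(i,S)|>\gamma/2$.

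Add $\emptyset$ and $\mathcal V$, where $\Lambda$ vanishes, to this list of segments. Every initial segment lies between two listed segments whose sizes differ by at most $k$. Each node outside the exceptional sets therefore has error at most $\gamma/2+k/n\le\gamma$.

*2)* The claim is trivial if $\lambda=0$ or $\lambda\ge1$. Otherwise, split $\mathcal V$ into at most $2n/k$ consecutive blocks of size at most $k=\lceil\lambda n\rceil$. For a block $U$, let $U'$ be the union of the later blocks. For $i\in U$,
$$|\Lambda(i,S_i)|\le|\Lambda(i,U')|+\max\{w(i,U),|U|/n\}\le|\Lambda(i,U')|+|\Lambda(i,U)|+k/n .$$
By (9) and Cauchy–Schwarz, the sum over all nodes is at most
$$2\lambda\sqrt n\sum_U\sqrt{|U|}+k\le2\sqrt2\,\lambda n\sqrt{n/k}+k\le4\sqrt\lambda\,n+1 .\qquad∎$$

## Appendix B: Proof of Lemma 3

An update of a node with $|x_i|<m$ changes none of the three functions. By symmetry, assume $x_i\ge m$. Use the notation of Fact 1, let $d=x_i-m$, and let $z$ be the new opinion.

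If $a\le-m$, the Pareto interval contains all $2m-1$ opinions with $|z|<m$. Hence
$$a\le-m\quad\Longrightarrow\quad\pi_i\ge\frac{2m-1}{2D+1}\ge\frac\varepsilon3.\tag{10}$$
If $a>-m$, every choice $z<m$ is an exit.

*1)* An exit does not increase $\Phi_r$. If $|z|=m+d'$ with $0\le d'\le d$, then
$$n\Delta\Phi_r\le\log_B\frac{d+1}{d'+1}.$$
The right side decreases in $d'$. Its mean over $\{0,\dots,d\}$ is at most $1/\ln B$, because $k^k/k!\le e^k$.

If $a\ge m$, then $d'$ is uniform on a final segment of $\{0,\dots,d\}$, and the claim follows. If $a<m$, each value of $d'$ has probability at most $2/(d+1)$, and the claim follows again.

*2)* By (10), assume $a>-m$. Accuracy gives $v_s\le0.3$ for $s\ge m+r$. Since $d\ge10r$,
$$C_i(x_i)-C_i(m+r)\ge0.4(d-r)\ge0.36d .$$
The function $C_i$ is $1$-Lipschitz, so $P_i(x)$ contains every integer in $[\max\{0,m-0.26d\},\,x_i]$. As $20\le d\le D$, at least $\min\{m,d/5\}\ge\varepsilon d$ of these integers are exits. Exactly $d+1$ choices are not exits. Therefore
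$$\pi_i\ge\frac{\varepsilon d}{\varepsilon d+d+1}\ge\frac\varepsilon3 .$$

*3)* An exit of node $i$ lowers $n\Gamma_r$ by at least $\ell$. By (10) and part 2, we may assume $a>-m$ and $x_i<m+10r$.

Accuracy gives $v_{s'}\le1/2$ for all $s'\ge s$. Hence $a\le s$ and $N\ge\ell$. With probability at least $1/2$, the node moves down by at least $\ell/2$, and then $n\Gamma_r$ falls by at least $\ell/2$. The expected fall is at least $\ell/4\ge\varepsilon\ell/3$.

*4)* We distinguish three cases.

*Case 1: $a\le-m$.* The claim follows from $n|\Delta\Psi_r|\le2$ and (10).

*Case 2: $-m<a\le m-r$.* The function $\Psi_r$ can change only if $z<m+r$. Since $m-a\ge r$, this has probability at most $2\pi_i$. Thus $n\,\mathbb E_i\Delta\Psi_r\ge-4\pi_i$.

*Case 3: $a>m-r$.* Here $a\ge1$, so no $\bar u_s$ with $s\ge m$ changes. By accuracy and the second inequality in (1),
$$\sum_{s=a-1}^{x_i-1}(b-u_s)\le(N+1)\big(b-\tfrac12+\gamma\big)=q(N+1).$$
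The terms are non-negative and non-decreasing. Lemma 1 therefore gives
$$\sum_{a\le s<\min\{x_i,\,m+r\}}p_s\big(\beta-\sqrt{b-u_s}\big)\ge-1 .$$
Fewer than $r$ of these levels lie below $m$. Each of them contributes at most $\pi_i$, because $p_s\le\pi_i$ there and $\beta\le1$. The sum restricted to $s\ge m$ is thus at least $-1-r\pi_i$.

Finally, crossing level $s$ changes $h(u_s)$ by
$$\int_{u_s-1/n}^{u_s}\big(\beta-\sqrt{b-v}\big)\,dv\ge\frac1n\Big(\beta-\sqrt{b-u_s}-n^{-1/2}\Big).$$
Multiplying by $p_s/r$ and summing over the levels with $\max\{a,m\}\le s<\min\{x_i,m+r\}$ gives
$$n\,\mathbb E_i\Delta\Psi_r\ge-\pi_i-\frac1r-n^{-1/2}.\qquad∎$$

## Appendix C: Proof of Corollary 1

Let $X$ be the weight matrix before normalization. Its entries are independent, lie in $[0,1]$, and have variance at most $p$. By Chernoff's bound, with probability tending to one, all row sums are $(1+o(1))np/2$. The matrix Bernstein inequality [18] gives
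$$\mathbb P\big(\|X-\mathbb EX\|_2\ge t\big)\le2n\exp\Big(-\frac{t^2}{2np+2t/3}\Big).$$
Hence $\|X-\frac p2\mathbf 1\mathbf 1^\top\|_2/(np)\to0$, and so $\lambda(W)\to0$, in probability.

Fix $\varepsilon\in(0,\frac12)$ and take $R$ from Theorem 1. Each band $\{z:s\le|z|<s+R\}$ has probability at most $2R/K\to0$. By Hoeffding's inequality and a union bound over at most $K$ bands, the initial state is $(\varepsilon,R)$-dispersed with probability tending to one. Seeding only removes nodes from these bands. Since $D\le K=e^{o(n)}$, Theorem 1 gives $\mathbb P(D_\infty\ge\varepsilon K)\to0$. ∎

## References

[1] Y. Luo, C. Zhang, Q. Liu, H. Zhu, and W. Mei, "Pareto-improvement-driven opinion dynamics explaining the emergence of pluralistic ignorance," arXiv:2511.06713, 2025.

[2] D. A. Prentice and D. T. Miller, "Pluralistic ignorance and alcohol use on campus: Some consequences of misperceiving the social norm," *J. Pers. Soc. Psychol.*, vol. 64, 1993.

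[3] D. Centola, R. Willer, and M. Macy, "The emperor's dilemma: A computational model of self-enforcing norms," *Amer. J. Sociol.*, vol. 110, 2005.

[4] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, vol. 83, 1978.

[5] B. Y. S. Ishikawa and J. F. Fontanari, "Exact scaling theory of social tipping phenomena in finite populations," arXiv:2608.20555, 2026.

[6] S. Galam and F. Jacobs, "The role of inflexible minorities in the breaking of democratic opinion dynamics," *Physica A*, vol. 381, 2007.

[7] T. Cheon, "Critical values in multi-opinion dynamics," arXiv:2612.22744, 2026.

[8] J. Xie, S. Sreenivasan, G. Korniss, W. Zhang, C. Lim, and B. K. Szymanski, "Social consensus through the influence of committed minorities," *Phys. Rev. E*, vol. 84, 2011.

[9] D. Centola, J. Becker, D. Brackbill, and A. Baronchelli, "Experimental evidence for tipping points in social convention," *Science*, vol. 360, pp. 1116–1119, 2018.

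[10] S. K. Wyse and E. Foxall, "Opinion response functions are key to understanding tipping of social conventions," arXiv:2407.20451, 2024.

[11] W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. Dörfler, "Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," *Phys. Rev. Research*, vol. 4, 2022.

[12] W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. Dörfler, "Convergence, consensus and dissensus in the weighted-median opinion dynamics," *IEEE Trans. Autom. Control*, 2024.

[13] M. Balázs, M. Z. Rácz, and B. Tóth, "Modeling flocks and prices: Jumping particles with an attractive interaction," arXiv:1107.3289, 2011.

[14] M. Grinfeld, S. Volkov, and A. R. Wade, "Convergence in a multidimensional randomized Keynesian beauty contest," *Adv. Appl. Probab.*, vol. 47, 2015.

[15] P. Kennerberg and S. Volkov, "Jante's law process," *Adv. Appl. Probab.*, vol. 50, 2018.

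[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
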